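\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\bar F}
\newcommand{\CI}{\mathit{CI}}
\newcommand{\hmax}{h_{\max}}

\title{A Short Regret Proof for Gaussian Process Bandits\\ with Aggregated Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of Gaussian Process Optimistic Optimisation (GPOO), the tree search that Zhang, Tsuchida and Ong designed for averaged rewards. We derive their bound $R_N\le 3\delta(h_N)$ from one Gaussian tail estimate and one count. The proof compares the selected leaf directly with each other leaf. It needs no confidence event for individual nodes, no mutual information and no matrix algebra. Read without qualification, the original statement is false: the depth cap must be at least $\max\{2,h_N\}$, and the packing constant, which the original leaves unspecified, must be large enough. We prove the bound with explicit constants, and show by counterexamples that these qualifications are necessary.
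\end{abstract}

\section{Introduction}

In a bandit problem with aggregated feedback, an agent spends $N$ queries looking for a region on which an unknown function is large. Each query returns a noisy average of the function over a region. For functions drawn from a Gaussian process (GP), \citet{zto} introduced the algorithm GPOO. Their main result, Theorem~1, bounds the regret of its recommendation by $3\delta(h_N)$. Here $\delta(h)$ bounds the variation within a cell of depth $h$, and the depth $h_N$ is determined by the budget.

Their argument uses two propositions and four lemmas. It builds two-sided confidence intervals for all nodes at all times, and passes through them in a seven-step chain to show that expanded nodes are nearly optimal. It bounds posterior variances by differential entropy and the Sherman--Morrison formula.

We observe that the selection rule already contains the inequality that is needed. It says that a certain Gaussian variable, the shifted difference between a competing leaf and the selected leaf, has mean at least $\sqrt{\beta_t}$ standard deviations below zero. One tail bound therefore replaces both the confidence event and the chain. What remains is the deterministic count of \citet{munos}, in which the GP enters only through a scalar variance update.

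Our \textbf{contributions} are
(i) a self-contained proof of the regret bound in two short lemmas (\S\ref{sec:theory} and Appendix~\ref{app:proofs}),
(ii) counterexamples showing why the printed statement must be qualified (\S\ref{sec:examples}), and
(iii) an extension to recommendation rules that the original proof does not cover (Appendix~\ref{app:return}).

\section{Formulation and Preliminaries}

The model, the four assumptions and the algorithm are those of \citet{zto}, in lighter notation.

\subsection{Problem setting}

Let $\X\subset[0,1]^D$, let $f:\X\to\mathbb R$, and put $f^*=\sup_\X f$. We write $\ell$ for the $L_1$ distance. Balls are open $\ell$-balls of $\mathbb R^D$.

Fix a $K$-ary tree with $K\ge2$. A node $v$ has a depth $|v|$ and a cell $\X_v$. The cell of the root is $\X$, and the cells of the children of $v$ partition $\X_v$. Each cell comes with $S$ representative points, and $\F(v)$ is the average of $f$ over them. Selecting $v_t$ in round $t$ reveals $r_t=\F(v_t)+\epsilon_t$. The noises $\epsilon_t$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of each other and of $f$.

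\begin{defi}[Aggregated regret]
The gap of a node is $\Delta(v)=f^*-\F(v)\ge0$. The aggregated regret $R_N$ is the gap of the node returned after $N$ rounds.
\end{defi}

\subsection{Gaussian processes}

\begin{ass}\label{ass:gp}
The law of $f$ is a centred GP whose kernel is known to the agent.
\end{ass}

\begin{ass}\label{ass:smooth}
The paths of $f$ are differentiable on a convex set containing $\X$. There are $a_0,b_0>0$ such that, on this set, $\PP(\sup|\partial f/\partial x_j|\ge\lambda)\le a_0e^{-b_0\lambda^2/2}$ for all $j$ and all $\lambda>0$.
\end{ass}

The mean value theorem and a union bound over the coordinates give
\begin{equation}\label{eq:lip}
\PP(f\text{ is not $\lambda$-Lipschitz for }\ell)\le Da_0e^{-b_0\lambda^2/2}.
\end{equation}

\section{Algorithm: GPOO}

\subsection{Gaussian process posterior update}

Each selection depends only on earlier observations. So, given the first $t$ rounds, $f$ is again a GP, obtained by the usual conditioning \citep{gpml}. Let $\mu_t(v)$ and $s_t(v)$ be the posterior mean and standard deviation of $\F(v)$. Conditioning on the single number $r_t$ gives
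\begin{equation}\label{eq:update}
s_t^2(v)=s_{t-1}^2(v)-\frac{\operatorname{Cov}_{t-1}\big(\F(v),\F(v_t)\big)^2}{s_{t-1}^2(v_t)+\sigma^2}.
\end{equation}

\subsection{Uncertainty and function variation}

\begin{ass}[Decreasing diameter]\label{ass:diam}
There are $L>0$ and a decreasing positive sequence $\delta$ such that $L\,\ell(x,y)\le\delta(|v|)$ whenever $x\in\X_v$ and $y$ is a representative point of $v$.
\end{ass}

Given a depth cap $\hmax$ and $\theta\in(0,1)$, set
\begin{align*}
M&=\sum_{h=0}^{\hmax}K^h, & \beta_t&=2\log\frac{M\pi^2t^2}{6\theta},\\
\CI_t(v)&=\sqrt{\beta_t}\,s_{t-1}(v), & B_t(v)&=\mu_{t-1}(v)+\CI_t(v)+\delta(|v|).
\end{align*}
GPOO starts with the root as its only leaf. Each round $t=1,\dots,N$ has two parts.

\smallskip\noindent
\textbf{Select.} Choose a leaf $v_t$ that maximises $B_t$, and observe $r_t$.

\smallskip\noindent
\textbf{Expand.} If $\CI_t(v_t)\le\delta(|v_t|)$ and $|v_t|\le\hmax$, replace the leaf $v_t$ by its $K$ children.

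\smallskip
At the end, GPOO returns a deepest expanded node, or the root if nothing was expanded.

\begin{remark}[The returned node]
The proof of \citet{zto} treats the output as a deepest expanded node, and we allow any such node. Their pseudocode and prose, taken literally, maximise the posterior mean over larger sets of nodes. Appendix~\ref{app:return} proves the bound for those rules too. The main proof does not depend on it.
\end{remark}

\section{Theoretical Analysis for Aggregated Regret}\label{sec:theory}

The analysis has a probabilistic step (Lemma~\ref{lem:compare}) and a deterministic step (Lemma~\ref{lem:count}). Complete proofs are in Appendix~\ref{app:proofs}. We work on the event $\xi=\xi_1\cap\xi_2$, where
\begin{align*}
\xi_1&=\{f\text{ is $L$-Lipschitz}\},\\
\xi_2&=\big\{\F(w)+\delta(|w|)\le\F(v_t)+\delta(|v_t|)+2\CI_t(v_t)
\text{ for all $t\le N$ and all leaves $w$ of round $t$}\big\}.
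\end{align*}
No posterior mean appears in $\xi_2$. Each of its inequalities concerns the sign of one conditionally Gaussian variable.

\begin{lemma}[Comparison]\label{lem:compare}
If $\hmax\ge2$, then $\PP(\xi_2)\ge1-\theta/2$.
\end{lemma}

On $\xi$, only nearly optimal nodes are expanded. The next two notions let us count them.

\begin{ass}[Well-shaped cells]\label{ass:shape}
For some $\nu>0$ and every node $v$, the ball of radius $\nu\delta(|v|)$ around each representative point of $v$ lies in $\X_v$.
\end{ass}

\begin{defi}[Near-optimality dimension; \citealp{munos}]\label{def:dim}
Let $d\ge0$ and $C_0>0$ be such that, for every $\varepsilon>0$, any family of disjoint balls of radius $\nu\varepsilon/3$ centred in $\{x\in\X:f(x)\ge f^*-\varepsilon\}$ has at most $C_0\varepsilon^{-d}$ members. The least such $d$ is the near-optimality dimension of $f$.
\end{defi}

The pair $(d,C_0)$ may depend on $f$, and our results hold for every such pair.

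\begin{lemma}[Count]\label{lem:count}
Let $H$ be the depth of the returned node, and put $n(h)=2+\beta_N\sigma^2/\delta^2(h)$. On $\xi$ we have $R_N\le3\delta(H)$, and either $H=\hmax$ or
\begin{equation}\label{eq:count}
N\le n(0)+K\sum_{h=0}^{H}C_0[3\delta(h)]^{-d}\,n(h+1).
\end{equation}
\end{lemma}

These lemmas already give a regret bound. To put it in the original form, we fix two constants that \citet{zto} specify only by their existence. Definition~\ref{def:dim} stays valid when $C_0$ is increased, and Assumption~\ref{ass:smooth} stays valid when $b_0$ is decreased. We take
\begin{equation}\label{eq:const}
C\ge2\kappa C_0,\qquad b=\frac{b_0}{\max\{1,\log_2(Da_0)\}},
\qquad\text{where}\quad \kappa=\gamma^2+\frac{\delta^2(0)}{\sigma^2},\quad\gamma=\frac{K}{L\nu}.
\end{equation}
These choices do not involve $N$, $\theta$ or $\hmax$.

\begin{theo}\label{thm:main}
Let Assumptions~\ref{ass:gp}--\ref{ass:shape} hold, let $\hmax\ge2$, and let $C,b$ satisfy \eqref{eq:const}. Put $a=\hmax e^{-L^2b/2}$. Let $h_N$ be the least integer $h'\ge0$ with
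\begin{equation}\label{eq:hN}
\frac N{\beta_N}\le K\sum_{h=0}^{h'}C[3\delta(h)]^{-d}\frac{\sigma^2}{\delta^2(h)}.
\end{equation}
Then, with probability at least $1-\theta-a$,
\[
R_N\le3\delta\big(\min\{h_N,\hmax\}\big).
\]
In particular, on this event $R_N\le3\delta(h_N)$ whenever $h_N\le\hmax$.
\end{theo}

\begin{coro}[Exponential diameters]\label{cor:rate}
If moreover $\delta(h)=c\rho^h$ with $c>0$ and $0<\rho<1$, then with probability at least $1-\theta-a$,
\[
R_N\le\max\bigg\{3\delta(\hmax),\ \Big[\frac{9KC\sigma^2}{1-\rho^{d+2}}\cdot\frac{\beta_N}{N}\Big]^{\frac1{d+2}}\bigg\}.
\]
\end{coro}

\begin{remark}[The failure probability]
The proof bounds the failure probability by $\theta/2+Da_0e^{-L^2b_0/2}$. We decrease $b_0$ only to absorb the prefactor $Da_0$, which the original expression for $a$ omits. If $\hmax\ge Da_0$, one may keep $b=b_0$.
\end{remark}

\section{Counterexamples}\label{sec:examples}

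The original theorem asserts $R_N\le3\delta(h_N)$ with no condition on $\hmax$ and no lower bound on $C$ beyond Definition~\ref{def:dim}. We do not prove that unqualified statement, because it fails in three separate ways. In each example $S=1$, the representative point is the centre of the cell, $a_0=b_0=1$, and $b\in(0,1]$ is arbitrary.

For the first two examples, let $f(x)=g(1+x)$ on $[0,1]$ with $g\sim\mathcal N(0,1)$, and split each interval into $K$ equal parts. Take $\hmax=2$ and $\theta=0.1$, and fix $L$ so large that $a\le0.1$. The assumptions hold with $\delta(h)=LK^{-h}/2$ and $\nu=1/L$. The event $|g|\ge1/2$ has probability above $0.6$, which exceeds $\theta+a$. On this event $\Delta(v)\ge K^{-|v|}/4$ for every $v$. Also, the $\varepsilon$-optimal set is an interval of length at most $2\varepsilon$, so $d=0$ and $C_0=3L+2$ are valid.

\paragraph{The minimum with $\hmax$ is needed.}
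The returned node has depth at most $2$, so $R_N\ge K^{-2}/4$ for all $N$. But for any fixed $C$, we have $\delta(h_N)\to0$ as $N\to\infty$.

\paragraph{The constant $C$ cannot be an arbitrary packing constant.}
Fix any $C\ge C_0$. Take $\sigma=2$ and $N=K^2$, with $K$ large. Then $\beta_1$ and $\beta_N$ are of order $\log K$, and \eqref{eq:hN} gives $h_N=1\le\hmax$. Each observation adds at most $1$ to the posterior precision of $g$. Hence, for all $v$ and $t\le N$,
\[
\CI_t^2(v)\ge\beta_t/t\ge\beta_1/K^2>\delta^2(1).
\]
So no node of depth $1$ is expanded, the root is returned, and $R_N\ge1/4>3\delta(h_N)$. The bound also fails for fixed $K>6L$, $N=1$ and small $\sigma$, since then the root is returned while $h_N\ge1$. Thus $C/C_0$ must depend on both $K$ and $\sigma$, as it does in \eqref{eq:const}.

\paragraph{The condition $\hmax\ge2$ is needed.}
Let $\hmax\le1$, and let $f(x)=\langle g,x\rangle$ on $[0,1]^3$ with $g\sim\mathcal N(0,I_3)$. Use dyadic cubes and $\delta(h)=3L2^{-h}/2$. Then $R_N\ge\|g\|_1/4$, so even $R_N\le3\delta(0)$ has probability $O(L^3)$ as $L\to0$. For $\theta=(1-a)/2$, the claimed probability is at least $(1-e^{-L^2b/2})/2$, which is of order $L^2$.

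\section{Related Work}

We discuss two lines of work, on optimistic tree search and on Gaussian bandits, and indicate what we take from each.

\paragraph{Optimistic tree search.}
The plan of Lemma~\ref{lem:count} is to pack the nearly optimal cells and then count the draws of their children. It comes from the analysis of StoOO by \citet{munos}, and \citet{zto} follow it too. Lemma~\ref{lem:count} differs from the count of \citet{zto} by rounding up the number of draws and by charging each child at its own depth. A minimum with $\hmax$ already appears in Theorem~1 of \citet{valko}, for the algorithm StoSOO. All these analyses first control the estimation error of individual nodes, a step that Lemma~\ref{lem:compare} removes.

\paragraph{Gaussian bandits.}
Assumption~\ref{ass:smooth}, the bound \eqref{eq:lip}, the form of $\beta_t$ and the use of Gaussian tails conditionally on the history are from \citet{srinivas}. The closest relative of GPOO is the tree algorithm of \citet{shekhar}. We follow them in taking a union bound over the current leaves only. Their mutual-information bound on the posterior variance is the one that \citet{zto} adapt; we use the textbook update \eqref{eq:update} instead. Tail bounds for the posterior difference of two arms are familiar in best-arm identification (\citealp{qin}; \citealp[Lemma~2]{shang}). Our step is to apply such a bound to the difference that the GPOO selection rule controls. Appendix~\ref{app:return} replaces $f$ by a function with the same conditional law, in the spirit of \citet{russo}. Later work on integrated feedback \citep{iqbo} analyses other algorithms through information gain. We know of no other proof of the GPOO bound.

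\section{Conclusion and future work}

The regret bound for GPOO follows from comparing each leaf with the selected one and counting draws. The original form of the bound holds once the depth cap and the constants are chosen suitably. We have not optimised the factor $2\kappa$ in \eqref{eq:const}, and its best dependence on $K$ remains to be found.

\appendix
\section*{Supplementary Materials}

Appendix~\ref{app:proofs} contains the whole proof of the results of \S\ref{sec:theory}. Appendix~\ref{app:return} is an extension.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Condition on the history up to the choice of $v=v_t$, and let $w\ne v$ be a leaf. The variable
\[
G=\F(w)+\delta(|w|)-\F(v)-\delta(|v|)-2\CI_t(v)
\]
is Gaussian, with standard deviation at most $s:=s_{t-1}(w)+s_{t-1}(v)$. By the selection rule, its mean is
\[
B_t(w)-B_t(v)-\sqrt{\beta_t}\,s\le-\sqrt{\beta_t}\,s.
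\]
So $G>0$ has probability at most $\frac12e^{-\beta_t/2}=3\theta/(\pi^2Mt^2)$.

At most $\min\{t-1,M\}$ expansions precede round $t$. Each adds fewer than $K$ leaves, and $K\le\sqrt M$ because $\hmax\ge2$. Summing over $w$ and $t$, and splitting the sum at $t=M$, we get
\[
1-\PP(\xi_2)\le\frac{3\theta}{\pi^2\sqrt M}\sum_{t\ge1}\frac{\min\{t-1,M\}}{t^2}
\le\frac{3\theta}{\pi^2}\cdot\frac{1+\log M}{\sqrt M}
\le\frac{3\theta}{\pi^2}\cdot\frac32<\frac\theta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
\emph{Gaps.} On $\xi_1$, Assumption~\ref{ass:diam} gives $f(x)\le f(y)+\delta(|w|)$ for every $x\in\X_w$ and every representative point $y$ of $w$. Averaging over $y$ shows that $f\le\F(w)+\delta(|w|)$ on $\X_w$. The leaves cover $\X$, so $\xi_2$ gives $\Delta(v_t)\le\delta(|v_t|)+2\CI_t(v_t)$. By the expansion rule,
\begin{equation}\label{eq:gap}
\Delta(v)\le3\delta(|v|)\qquad\text{for every expanded node }v.
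\end{equation}
The root has gap at most $\delta(0)$, whether or not it is expanded. Hence $R_N\le3\delta(H)$.

\emph{Nodes.} By \eqref{eq:gap}, each expanded node of depth $h$ has a representative point at which $f\ge f^*-3\delta(h)$. The balls of radius $\nu\delta(h)$ around these points lie in disjoint cells. So at most $C_0[3\delta(h)]^{-d}$ nodes of depth $h$ are expanded.

\emph{Draws.} By \eqref{eq:update}, no posterior variance ever increases, and drawing a node changes its variance from $s^2$ to $(s^{-2}+\sigma^{-2})^{-1}$. (A zero variance stays zero.) After $j$ draws, its variance is therefore at most $\sigma^2/j$. So a node of depth $h\le\hmax$ that has been drawn $\lceil\beta_N\sigma^2/\delta^2(h)\rceil$ times is expanded at its next draw, if there is one. It is thus drawn at most $n(h)$ times.

Every round draws the root or one of the $K$ children of an expanded node. If $H<\hmax$, all these nodes have depth at most $H+1\le\hmax$, and adding up their draws gives \eqref{eq:count}.
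\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to match constants. Let $p=1-\PP(\xi_1)$ and $q=b_0/b\ge1$. By \eqref{eq:lip}, $p\le p^{1/q}\le2e^{-L^2b/2}\le a$. With Lemma~\ref{lem:compare}, this gives $\PP(\xi)\ge1-\theta-a$.

A cell of depth $h$ contains an open segment of $\ell$-length $2\nu\delta(h)$. Its $K$ children cover this segment, and each has diameter at most $2\delta(h+1)/L$. Hence $\delta(h)\le\gamma\,\delta(h+1)$, and in particular $\gamma\ge1$. Since $\beta_N\ge2$, it follows that
\begin{equation}\label{eq:n}
n(h+1)\le\kappa\beta_N\sigma^2/\delta^2(h).
\end{equation}
Now work on $\xi$ and suppose that $H<\hmax$. In \eqref{eq:count}, the term $n(0)$ is at most the summand with $h=0$, because $C_0[3\delta(0)]^{-d}\ge1$. Therefore
\[
\frac N{\beta_N}\le K\sum_{h=0}^H2\kappa C_0[3\delta(h)]^{-d}\frac{\sigma^2}{\delta^2(h)},
\]
so $H\ge h_N$. In all cases, then, $H\ge\min\{h_N,\hmax\}$, and $R_N\le3\delta(H)$ finishes the proof.
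\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Summing the geometric series in \eqref{eq:hN} gives
\[
N/\beta_N\le9KC\sigma^2[3\delta(h_N)]^{-(d+2)}/(1-\rho^{d+2}).
\]
Solve for $3\delta(h_N)$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Other recommendation rules}\label{app:return}

The pseudocode of \citet{zto} maximises $\mu_N$ over all tree nodes at the deepest expanded depth, including leaves. Their prose maximises it over all expanded nodes. Either rule may return a node that is not a deepest expanded node. The following result covers both.

\begin{prop}
Suppose the returned node $\hat v$ satisfies $\mu_N(\hat v)\ge\mu_N(u)$ for every deepest expanded node $u$. Then Theorem~\ref{thm:main} holds with the conditions on $C$ and $b$ in \eqref{eq:const} replaced by
\[
C\ge\big(2+r(2\gamma)^{d+2}\big)\kappa C_0,\qquad
b=\frac{b_0}{16\max\{1,\log_2(2Da_0)\}},\qquad\text{where } r=1+D\log_2\gamma.
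\]
\end{prop}

\begin{proof}
Let $\tilde f=2\,\mathbb E[f\mid\text{history}]-f$ be the reflection of $f$ about its final posterior mean, and let $\tilde\Delta\ge0$ denote gaps for $\tilde f$. A Gaussian posterior is symmetric, so $(\text{history},\tilde f)$ has the same law as $(\text{history},f)$. Apply Lemma~\ref{lem:compare} and \eqref{eq:lip} to both functions, absorbing the prefactor as before. With probability at least $1-\theta-a$, both are $L/4$-Lipschitz and both satisfy the inequalities of $\xi_2$. We work on this event.

The sum $\Delta(v)+\tilde\Delta(v)$ equals $f^*+\tilde f^*-2\mu_N(v)$. So for every deepest expanded node $u$,
\[
R_N\le\Delta(\hat v)+\tilde\Delta(\hat v)\le\Delta(u)+\tilde\Delta(u).
\]
Put $J=\min\{h_N,\hmax\}$ and $\varepsilon=\delta(J)/2$. All gaps are at most $\delta(0)/2$, so we may assume $J\ge1$. It suffices to find a deepest expanded node $u$ with $\Delta(u),\tilde\Delta(u)\le3\varepsilon$.

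\emph{Case 1: some expanded node $v$ has $\delta(|v|)\le\varepsilon$.} Any deepest expanded node will do, by \eqref{eq:gap} for $f$ and for $\tilde f$.

\emph{Case 2: some round has $|v_t|=\hmax+1$ and $\CI_t(v_t)\le\varepsilon$.} The parent $u$ of $v_t$ is a deepest expanded node. By the Lipschitz bound, $f\le\F(w)+\delta(|w|)/4$ on every cell $\X_w$. Every leaf $w$ has $\delta(|w|)\ge\delta(|v_t|)$, so $\xi_2$ gives
\[
f^*\le\F(v_t)+\tfrac14\delta(|v_t|)+2\varepsilon
\le\F(u)+\tfrac14\delta(|u|)+\tfrac14\delta(|v_t|)+2\varepsilon\le\F(u)+3\varepsilon.
\]
The same holds for $\tilde f$.

Finally, suppose that neither case occurs. Put $T(h)=K\kappa C_0\beta_N[3\delta(h)]^{-d}\sigma^2/\delta^2(h)$. As in Appendix~\ref{app:proofs}, nodes of depth at most $J$ account for at most $2\sum_{h<J}T(h)$ rounds.

Any other drawn node has an expanded parent of some depth $h\ge J$, and $\delta(h)>\varepsilon$ because Case~1 fails. Such a node is drawn at most $\kappa\beta_N\sigma^2/\varepsilon^2$ times. For $h<\hmax$ this follows from \eqref{eq:n}. For $h=\hmax$, the variance bound and the failure of Case~2 allow at most $1+\beta_N\sigma^2/\varepsilon^2$ draws, which is smaller. Each such $h$ has at most $C_0(3\varepsilon)^{-d}$ expanded nodes, and $\varepsilon\ge\delta(J-1)/(2\gamma)$. So their children account for at most $(2\gamma)^{d+2}T(J-1)$ rounds.

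There are at most $r$ such depths $h$. Indeed, a cell of depth $J$ lies within distance $2\varepsilon/L$ of a point and contains $K^{h-J}$ disjoint balls of radius $\nu\varepsilon$. Comparing volumes gives $2^{h-J}\le(2/(L\nu))^D\le\gamma^D$.

Altogether $N\le\big(2+r(2\gamma)^{d+2}\big)\sum_{h<J}T(h)$. By \eqref{eq:hN} this means $h_N<J$, a contradiction.
\end{proof}

\end{document}
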